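\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,natbib,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Rand}{Rand}

\begin{document}
\title{Randomized Smooth Minimization Beyond the Affine Invariant Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that randomization can polynomially reduce the oracle complexity of smooth convex minimization over the unit ball of a normed space. For every small $\varepsilon$, we construct a centrally symmetric convex body on which deterministic first-order methods need $\varepsilon^{-1+o(1)}$ oracle calls, when smoothness is measured in the Minkowski gauge of the body. A randomized method solves the same problems with $\varepsilon^{-1+c}$ calls in expectation, for an absolute constant $c>0$. The affine invariant accelerated method, which is nearly optimal on $\ell_p$ balls, is therefore not optimal on general convex bodies, whatever its prox function.
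\end{abstract}
\maketitle

\section{Introduction}
We study the number of first-order oracle calls needed to solve
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in Q,
\end{array}
\end{equation}
to precision $\varepsilon$, where $Q$ is a centrally symmetric convex body and $f$ is convex and smooth for the Minkowski gauge $\|\cdot\|_Q$. \citet{AGJ} showed that the method of \citet{Nest83}, run with this norm and a prox function fitted to $Q$, has the affine invariant complexity bound
\[
\sqrt{\frac{4L_Q\Delta_Q}{\varepsilon}},
\]
where $L_Q$ is the smoothness constant of $f$ and $\Delta_Q$ the regularity constant of the dual norm. Together with its variant for uniformly convex prox functions, this bound matches the lower bounds of \citet{GN} on high dimensional $\ell_p$ balls, up to logarithms. Whether the best prox function yields an optimal method on other bodies was left open.

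There are good reasons to expect that it does. The best prox function is nearly optimal for online learning in every geometry \citep{SST}, and the lower bounds on $\ell_p$ balls extend to randomized methods \citep{NY,DG}. Rates beyond those of prox methods were recently obtained by \citet{BGMM} and \citet{Log}, but they exploit a mismatch between the norm and the feasible set. Randomization is known to help with other oracles, as in finite sums \citep{WS}, for nonconvex objectives \citep{Kor}, and within restricted families of methods, such as step size schedules for gradient descent \citep{GSW}. None of these results separates randomized methods from arbitrary deterministic ones on problem~\eqref{eq:pb}.

We prove such a separation. For every small $\varepsilon$, Theorem~\ref{th:main} gives a body $Q$ on which the deterministic and randomized complexities satisfy
\[
\Det(Q,\varepsilon)=\varepsilon^{-1+o(1)}
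\qquad\mbox{and}\qquad
\Rand(Q,\varepsilon)\le\varepsilon^{-1+c},
\]
with $c>0$ an absolute constant. On this body, no deterministic method improves polynomially on Frank--Wolfe, and a randomized method does. We count oracle calls only, and we normalize both $L_Q$ and the gradient of $f$ at the origin. The dimension is exponential in $1/\varepsilon$, and our value $c=10^{-7}$ is not optimized.

In Section~\ref{s:set}, we build $Q$ from flows on a binary tree of depth about $1/\varepsilon$. Against a deterministic method, the objective can disclose the branch carrying its minimizer almost one level at a time. A small random translation of the argument prevents this. By convexity, a partial derivative that is about to become large is then visible well in advance, except for rare values of the translation. In Section~\ref{s:local}, we use these early warnings to guess the branch and to build a cheap prox function around it. In contrast with randomized smoothing \citep{DBW}, the translation stays fixed for many iterations. The iterates thus depend on it, and the main difficulty is to stop the objective from steering them to the rare bad positions. We do so by running several translated copies, and by acting only on warnings that many of them have seen. Section~\ref{s:bounds} derives the two complexity bounds.

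\section{Smooth Minimization in the Oracle Model}\label{s:model}
A differentiable convex function $f:\reals^n\to\reals$ is {\em $1$-smooth} for a norm $\|\cdot\|$ if
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|y-x\|^2,\qquad x,y\in\reals^n.
\]
Let $\mathcal F(Q)$ be the class of convex functions that are $1$-smooth for $\|\cdot\|_Q$ and satisfy $\|\nabla f(0)\|_Q^*\le1$. The second condition is automatic when $f$ has a global minimizer in $Q$. A method knows $Q$ and $\varepsilon$, obtains $(f(x),\nabla f(x))$ at points $x\in\reals^n$ of its choice, and must always return an $\varepsilon$-solution of~\eqref{eq:pb}. We write $\Det(Q,\varepsilon)$ for the least worst-case number of calls of a deterministic method on $\mathcal F(Q)$, and $\Rand(Q,\varepsilon)$ for the least worst-case expected number of calls of a randomized one.

We use three classical facts \citep{Nest04,BCL}.
\begin{enumerate}
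\item[(F1)] If $f$ is $1$-smooth, then $\|\nabla f(x)-\nabla f(y)\|_*^2\le2[f(y)-f(x)-\ip{\nabla f(x)}{y-x}]$. Hence
\[
\|\nabla f(x)-\nabla f(y)\|_*^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}\le\|x-y\|^2 .
\]
\item[(F2)] For $n\ge3$ and $p=1+1/\ln n$, the function $\omega_n(x)=\frac12\mathrm e^2\ln n\,\|x\|_p^2$ is $1$-strongly convex for $\|\cdot\|_1$ on $\reals^n$. Its Bregman divergence is $O(\log n)$ on the unit $\ell_1$ ball.
\item[(F3)] Consider a smooth, strongly convex function with Euclidean condition number $\kappa$, on a closed convex set of diameter $d$. A feasible point within distance $\epsilon\le d/2$ of its minimizer can be found with $O(\sqrt\kappa\log(\kappa d/\epsilon))$ calls.
\end{enumerate}
We also need the accelerated method, in the form given by \citet{Tse}. Set $\gamma_0=0$ and define $\gamma_s\ge1$ by $\gamma_s^2-\gamma_s=\gamma_{s-1}^2$, so that $s/2\le\gamma_s\le s$. Let $Z$ be a compact convex set, $H$ a $1$-smooth function, $\varrho$ a convex function, and $V_z(z')$ the Bregman divergence of a differentiable convex function. Starting from $w_0=z_0\in Z$, we iterate
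\begin{equation}\label{eq:acc}
\begin{aligned}
y_s&=(1-1/\gamma_s)w_{s-1}+z_{s-1}/\gamma_s,\\
z_s&\in\argmin_{z\in Z}\ \gamma_s[\ip{\tilde g_s}{z}+\varrho(z)]+V_{z_{s-1}}(z),\\
w_s&=(1-1/\gamma_s)w_{s-1}+z_s/\gamma_s,
\end{aligned}
\end{equation}
where $\tilde g_s$ approximates $\nabla H(y_s)$. Throughout, ties are broken by fixed Borel rules.

\begin{lemma}\label{lem:acc}
Suppose that $\frac12\|z-z'\|^2\le V_z(z')+\beta$ and $|\ip{\tilde g_s-\nabla H(y_s)}{z-z'}|\le\beta'$ for all $z,z'\in Z$. Let $H_s$ be the linearization of $H$ at $y_s$, and let $\bar H=\gamma_M^{-2}\sum_{s\le M}\gamma_sH_s$ be their weighted average. Then
\[
(H+\varrho)(w_M)\le\min_Z(\bar H+\varrho)+\beta'+\frac{4(\sup_{Z\times Z}V+M\beta)}{M^2}.
\]
\end{lemma}
\begin{proof}
We have $w_s-y_s=(z_s-z_{s-1})/\gamma_s$. Smoothness and convexity, followed by the optimality condition for $z_s$, give for every $z\in Z$
\begin{align*}
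\gamma_s^2(H+\varrho)(w_s)-\gamma_{s-1}^2(H+\varrho)(w_{s-1})
&\le\gamma_s(H_s+\varrho)(z_s)+V_{z_{s-1}}(z_s)+\beta\\
&\le\gamma_s[(H_s+\varrho)(z)+\beta']+V_{z_{s-1}}(z)-V_{z_s}(z)+\beta .
\end{align*}
We sum over $s$ and divide by $\gamma_M^2=\sum_{s\le M}\gamma_s$.
\end{proof}

\section{The Feasible Set}\label{s:set}
The construction depends on one integer $k$, always assumed to be large enough. We set
\[
m=k^{200},\qquad D=m^{1000},\qquad h=\lceil\log_2D\rceil,\qquad
\eta=m^{-120},\qquad\zeta=m^{-130},\qquad d=m^{263}.
\]
Constants in $O(\cdot)$ are absolute. Note that $h=O(\log k)$.

Let $\mathcal T$ be the tree of binary words of length at most $D$. We write $v\preceq w$, and say that $w$ is {\em below} $v$, when $v$ is a prefix of $w$. A {\em subtree} is a set of nodes closed under taking prefixes. Let $\pi_v\in\reals^{\mathcal T}$ be the indicator of the path from the root to $v$. The set of {\em flows} is
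\[
K=\operatorname{conv}\{\pi_v:v\in\mathcal T\}.
\]
A flow $u$ equals one at the root, $u_v$ is at least the sum of $u$ over any antichain below $v$, and $\|u\|_1\le D+1$.

\subsection{Building the Norm}
We enlarge $K$ so that it contains our random translations. Fix unit vectors $b_w\in\reals^d$, indexed by the words of length at most $m^2$, with $|\ip{b_w}{b_{w'}}|\le\zeta$ for $w\ne w'$. Normalized random sign vectors have this property with positive probability, since $d\zeta^2=m^3$. Fix also a $\zeta$-net $\mathcal N$ of the Euclidean ball of radius $d$ in $\reals^d$, with $\ln(|\mathcal N|+1)\le d^2$.

The {\em atoms} at a node $v$ are the basis vector $e_v$ and the vectors $\kappa_{v,X}$ for $X\in\mathcal N$. The entry of $\kappa_{v,X}$ at a node $vw$ with $|w|\le m^2$ is $\ip{b_w}{X}/k$ clipped to $[-1,1]$, and its other entries are zero. Given coefficients $y=(y_v)_{v\in\mathcal T}$ with $y_v\in\reals^{|\mathcal N|+1}$, let $By\in\reals^{\mathcal T}$ be the corresponding combination of atoms. Define
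\[
\tn{y}=\Big(\sum_v\|y_v\|_1^2\Big)^{1/2},\qquad
Y=\{y:\tn{y}\le1/\zeta,\ \|By\|_\infty\le1\},\qquad W=BY .
\]
From now on, $\|\cdot\|$ is the gauge of $W$ and $\|\cdot\|_*$ its dual. By definition,
\begin{equation}\label{eq:norm}
\|By\|\le\max\{\|By\|_\infty,\zeta\tn{y}\},\qquad
\|x\|\le\max\{\|x\|_\infty,\zeta\|x\|_2\}\le\|x\|_2 .
\end{equation}
Finally, let $(Jx)_w=x_{0w}-x_{1w}$ for words $w$ of length less than $D$. Our feasible set is
\begin{equation}\label{eq:Q}
Q=J(K+W).
\end{equation}
Exchanging the two halves of $\mathcal T$ preserves $K$ and changes the sign of $J$, so $Q$ is a centrally symmetric convex body. Since $JW\subset Q$, the function $f\circ J$ is $1$-smooth for $\|\cdot\|$ whenever $f\in\mathcal F(Q)$. The next lemma shows that vectors of bounded dual norm are nearly sparse.

\begin{lemma}\label{lem:sparse}
Let $\|g\|_*\le2$ and $\eta\le\theta\le1$. At most $2/\theta$ entries of $g$ satisfy $|g_v|\ge\theta$, and the entries with $|g_v|\le\theta$ have Euclidean norm at most $\sqrt{2\theta}$.
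\end{lemma}
\begin{proof}
By~\eqref{eq:norm}, a sign vector with $\lfloor2/\theta\rfloor+1$ nonzero entries has norm at most one. This gives the first claim. If $x$ is the restriction of $g$ to its small entries, then $\|x\|_2^2=\ip gx\le2\max\{\theta,\zeta\|x\|_2\}$, which gives the second.
\end{proof}

\subsection{Building the Prox}
The set $W$ adds little complexity. Each node meets the atoms of at most $m^2+1$ nodes, so $\|By\|\le2m\tn y$. By (F2), the function $\Omega(y)=4m^2\sum_v\omega_{|\mathcal N|+1}(y_v)$ and its Bregman divergence satisfy
\begin{equation}\label{eq:Omega}
V^\Omega_y(y')\ge\tfrac12\|B(y-y')\|^2,\qquad V^\Omega_0(y)=\Omega(y)\le m^{789}\quad\mbox{on }Y .
\end{equation}
On $K$ we use the Euclidean prox, whose range has order $D$. A short Euclidean step can only create thick branches in a few predictable places.

\begin{lemma}\label{lem:anchor}
For each $\bar u\in K$ there is a set $\mathcal A$ of at most $k^9$ nodes, called anchors, with the following property. If $u\in K$, $\|u-\bar u\|_2^2\le km$, $u_v\ge k^{-8}$ and $\bar u_v\le D^{-2}$, then $v=\alpha w$ with $\alpha\in\mathcal A$ and $|w|\le m^2$.
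\end{lemma}
\begin{proof}
Let $\nu=k^{-8}/4$ and $l=km/\nu^2+1$. For $1\le j\le1/\nu$, the subtree $T_j=\{\bar u\ge j\nu\}$ has at most $1/(j\nu)$ leaves. Let $\mathcal A$ consist of the root and of the ancestors at distance $2l$ of these leaves, when they exist. Then $|\mathcal A|\le k^9$.

Call a node calm if $u$ and $\bar u$ differ there by less than $\nu$. Any $l$ nodes include a calm one. If $v$ has depth at most $l$, the root is a suitable anchor. Otherwise $v$ has a calm ancestor $v'$ within distance $l$, and $j=\lfloor\bar u_{v'}/\nu\rfloor\ge3$. Take a leaf of $T_j$ below $v'$, and suppose that it is at distance more than $2l$ from $v'$. The path between them contains a calm node $v''$ deeper than $v$. Since $v\notin T_j$, the nodes $v$ and $v''$ are incomparable, so
\[
u_{v'}\ge u_v+u_{v''}>(j+3)\nu>\bar u_{v'}+\nu ,
\]
a contradiction. The anchor of this leaf, or the root, is thus an ancestor of $v'$ within distance $3l\le m^2$ of~$v$.
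\end{proof}

\section{Randomized Proximal Steps}\label{s:local}
Let $\phi:\reals^{\mathcal T}\to\reals$ be convex and $1$-smooth for $\|\cdot\|$, and let $\bar u\in K$ satisfy $\|\nabla\phi(\bar u)\|_2\le D$. We consider the proximal problem
\begin{equation}\label{eq:local}
u^*=\argmin_{u\in K}G(u),\qquad G(u)=\phi(u)+\frac{\|u-\bar u\|_2^2}{2m^2}.
\end{equation}
By (F3), it can be solved accurately with $O(mh)$ calls. We show that randomization gives a good starting point at a much lower cost.

\begin{proposition}\label{prop:local}
Algorithm~\ref{alg:local} makes $O(mh^5/\sqrt k)$ calls and returns $u'\in K$. If $\|u^*-\bar u\|_2^2\le km$, then $\|u'-u^*\|_2^2\le mk^{-2/5}$ with probability at least $1-1/k$.
\end{proposition}

\subsection{A Method with a Growing Dictionary}
The method maintains $R$ {\em runs} for $N$ {\em rounds}, grouped into {\em epochs} of $E$ rounds. Its parameters are
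\[
\sigma=\frac{k^{7/2}}m,\qquad\delta=\frac{\sigma}{k^4},\qquad a=\frac{k^{70}}m,\qquad
R=kh^3,\qquad E=kh^2,\qquad N=E\Big\lceil\frac1{k\sigma}\Big\rceil ,
\]
so that $h^2\le\sigma N\le2h^2$. We write $G=\phi_0+r$, where
\[
r(u)=\ip{\nabla\phi(\bar u)}{u}+\frac{\|u-\bar u\|_2^2}{2m^2},\qquad\nabla\phi_0(\bar u)=0 .
\]
For each run $i$ and each anchor $\alpha$ of $\bar u$, draw an independent standard Gaussian vector $X_{i,\alpha}\in\reals^d$, and let $\hat X_{i,\alpha}$ be a nearest point of $\mathcal N$. Run $i$ works on the function
\[
G_i(u)=\phi_0(u+\xi_i)+r(u),\qquad\mbox{where }\xi_i=ak\sum_{\alpha\in\mathcal A}\kappa_{\alpha,\hat X_{i,\alpha}},\quad\|\xi_i\|\le ak^{10}.
\]

The runs share a growing subtree $A$, the {\em dictionary}. Its initial value $A_0$ is the smallest nonempty subtree containing all nodes with $\bar u_v>D^{-2}$ or $|\nabla\phi(\bar u)_v|>D^{-2}$. At most $N$ branches will be added, so $|A|\le D^8$ throughout. Let $\partial A$ be the set of minimal nodes outside $A$, and
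\[
Z=\{z\in K:\|z-\bar u\|_2\le m\},\qquad Z_A=\{z\in Z:z_v\le1/k\mbox{ for all }v\in\partial A\}.
\]
For $v\in A$, let $q(z)_v$ be $z_v$ minus the sum of $z$ over the children of $v$ in $A$. Then $q(z)$ is a probability vector on $A$, whose mass below $v\in A$ is $z_v$. Let $V$ be the Bregman divergence of $\omega_{D^8}(q(\cdot))$. By (F2) and~\eqref{eq:norm}, we have on $Z_A$
\begin{equation}\label{eq:semi}
\tfrac12\|z-z'\|^2\le V_z(z')+\frac1{2k^2},\qquad V_z(z')=O(h).
\end{equation}

In one round, run $i$ updates its point $x\in Z_A$ by a contracting step, as in \citep{DN}. It performs $M=k^2$ iterations of~\eqref{eq:acc} on $Z_A$, starting from $x$, with
\[
H(z)=\sigma^{-2}\phi_0((1-\sigma)x+\sigma z+\xi_i),\qquad\varrho=r/\sigma,
\]
and moves to $x^+=(1-\sigma)x+\sigma w_M$. By a {\em gradient of run $i$} we mean the value $g$ of $\nabla\phi_0$ at one of its query points. The set $Z$ has diameter at most one for $\|\cdot\|$, so $\|g\|_*\le2$.

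Gradients are rounded with a random offset, a device used for replicability by \citet{ILPS}. With $\chi=m^{-10}$ and a fresh uniform $\vartheta\in(0,1)$ for each query, the entry $g_v$ becomes $\operatorname{sign}(g_v)\,\chi\max\{0,\lfloor|g_v|/\chi-\vartheta\rfloor\}$. The rounded vector, divided by $\sigma$, serves as $\tilde g_s$ in~\eqref{eq:acc}. The iterates of a run thus depend only on its rounded gradients and on the dictionaries.

By Lemma~\ref{lem:sparse}, rounding changes $g$ by at most $\sqrt{10\chi}$ in Euclidean norm, so Lemma~\ref{lem:acc} applies with $\beta'\le k^{-4}$. Let $\lambda=\sigma\bar H-(1-\sigma)\phi_0(x+\xi_i)/\sigma$. By convexity, this affine function minorizes $\phi_0(\cdot+\xi_i)$. Its slope is an average of the exact gradients of the round. Lemma~\ref{lem:acc}, \eqref{eq:semi} and the convexity of $r$ give
\begin{equation}\label{eq:round}
G_i(x^+)\le(1-\sigma)G_i(x)+\sigma\min_{Z_A}(\lambda+r)+O(\sigma h\delta).
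\end{equation}
The point $\bar u$ satisfies the constraints $z_v\le1/k$ strictly, so there are multipliers $\psi_v\ge0$ with
\begin{equation}\label{eq:mult}
\min_{Z_A}(\lambda+r)=\min_{z\in Z}\Big\{(\lambda+r)(z)+\sum_{v\in\partial A}\psi_v(z_v-1/k)\Big\}.
\end{equation}
The {\em vote} of run $i$ is $\hat\psi^i=\psi/\|\psi\|_1$, or zero if $\psi=0$.

The {\em list} $L_i$ is the smallest subtree containing every node at which some gradient of run $i$, so far, has exceeded $\eta$ in absolute value. Given a subtree $P$ and $v\in P$, the {\em greedy branch} from $v$ moves repeatedly to a child with the most descendants in $P$, until it reaches a leaf of $P$. This is the heavy path of \citet{ST}.

\begin{algorithm}[ht]
\caption{Randomized warm start.}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE $\phi$ and $\bar u\in K$.
\STATE Draw $\xi_1,\ldots,\xi_R$. Set $A=A_0$ and start all runs at $\bar u$.
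\FOR{each of the $N/E$ epochs}
\STATE Let $P$ be the subtree of nodes that belong to at least $h$ lists. Set all counters to zero.
\FOR{each of the $E$ rounds}
\STATE Update each run $i$ and compute its vote $\hat\psi^i$.
\STATE Add $R^{-1}\sum_i\hat\psi^i_v$ to the counter of each $v\in\partial A\cap P$.
\STATE For each such $v$ whose counter is at least one, add to $A$ the greedy branch of $P$ from $v$.
\ENDFOR
\ENDFOR
\ENSURE The final point $u'$ with the smallest value of $G$ among the $R$ runs.
\end{algorithmic}
\end{algorithm}

The algorithm makes $RNM+R+1=O(mh^5/\sqrt k)$ calls, which is less than $m$. By Lemma~\ref{lem:sparse}, the lists together contain at most $D^2$ nodes. The counters gain at most one per round in total, so at most $N$ branches are added.

\subsection{Counting Blocked Rounds}
For the rest of this section, assume that $\|u^*-\bar u\|_2^2\le km$. We will use that the restriction of $\bar u$ to the complement of $A_0$ has Euclidean norm at most one.

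A node is {\em heavy} if $u_v^*\ge1/(2k)$, so an antichain contains at most $2k$ heavy nodes. In a given round, a heavy node $v\in\partial A$ is {\em useful} to run $i$ if some gradient $g$ of that run and round satisfies
\begin{equation}\label{eq:useful}
\sum_{w\succeq v}|g_w|u_w^*>\delta/k=\sigma k^{-5}.
\end{equation}
Let $z^*$ be obtained from $u^*$ by setting to zero all entries below the heavy nodes of $\partial A$ that are not useful. It is a flow with $\|z^*-\bar u\|_2^2\le km+1$, so $z^*\in Z$. We say that the run is {\em blocked} in this round if $\sum_v\psi_v(z_v^*-1/k)>0$.

\begin{lemma}\label{lem:round}
In every round, $G_i(x^+)\le G_i(x)+O(\sigma h\delta)$. If run $i$ is not blocked, then
\[
G_i(x^+)-G_i(u^*)\le(1-\sigma)[G_i(x)-G_i(u^*)]+O(\sigma h\delta).
\]
If it is blocked, the sum of $\hat\psi^i_vu_v^*$ over its useful nodes exceeds $1/(2k)$.
\end{lemma}
\begin{proof}
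The first claim follows from~\eqref{eq:round}, because $x\in Z_A$. Passing from $u^*$ to $z^*$ increases $\lambda$ by at most $2k\cdot\delta/k$. Only entries outside $A_0$ are removed, so $r$ increases by at most $2D^{-2}\|u^*\|_1\le\delta$. If the run is not blocked, \eqref{eq:mult} thus gives $\min_{Z_A}(\lambda+r)\le G_i(u^*)+3\delta$, and the second claim follows. If it is blocked, then $\sum_v\hat\psi_v^iz_v^*>1/k$, while $z_v^*<1/(2k)$ at the nodes of $\partial A$ that are not useful.
\end{proof}

Define
\[
U=\{v\notin A_0:u_v^*\ge k^{-8}\}.
\]
This set is not random, has at most $4k^{17}m$ nodes, and is covered by $k^8$ paths from the root. In any epoch but the first, run $i$ has a {\em surprise} at $v\in U$ if $v\notin L_i$ when the epoch starts and $|g_v|\ge\sigma k^{-28}$ for one of its gradients during the epoch. The point of a run moves by at most $\sigma$ per round. Hence all its queries in an epoch lie within distance
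\begin{equation}\label{eq:rho}
(E+2)\sigma\le k^2\sigma
\end{equation}
of its last query before that epoch, for the norm $\|\cdot\|$.

\begin{lemma}\label{lem:count}
If $n_1$ pairs (run, epoch) have a surprise, then at most $En_1+o(RN)$ pairs (run, round) are blocked.
\end{lemma}
\begin{proof}
Fix an epoch, and call a run quiet if all nodes useful to it during the epoch lie in $P$. Let $\mathcal C$ be the set of nodes of $P$ that belong to $\partial A$ at some time in the epoch. If $v\prec v'$ are consecutive nodes of $\mathcal C$ on a path, then $v'$ is a child that the greedy branch from $v$ passed over. It has at most half as many descendants in $P$ as $v$. Every path thus meets $\mathcal C$ at most $\log_2|P|+1\le3h$ times, and $\sum_{v\in\mathcal C}u_v^*\le3h$ since $u^*\in K$. No counter exceeds two, so
\[
\sum_{\rm rounds}\ \sum_i\ \sum_{v\in\partial A\cap P}\hat\psi_v^iu_v^*\le6hR .
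\]
By Lemma~\ref{lem:round}, quiet runs are blocked at most $12khR=o(RE)$ times in the epoch.

It remains to show that at most $n_1+o(RN/E)$ pairs (run, epoch) are not quiet. We may discard the first epoch. A run $i$ that is not quiet has a useful node $v\notin P$.

Suppose first that $v\in L_i$ when the epoch starts. Then $L_i$ contains a minimal heavy node outside $P$. There are at most $2k$ such nodes, each in fewer than $h$ lists. This case covers at most $2kh=o(R)$ runs per epoch.

Suppose now that $v\notin L_i$ when the epoch starts. Let $g$ satisfy~\eqref{eq:useful}, and let $g'$ be the last gradient of the run before the epoch. Then $|g'_w|\le\eta$ below $v$, and $\|g-g'\|_*\le k^2\sigma$ by~\eqref{eq:rho}. Let $x_w=\operatorname{sign}(g_w)u_w^*$ for $w\succeq v$ outside $U$, and $x_w=0$ elsewhere. We have $\|x\|_2\le m$, hence $\|x\|\le k^{-8}$ by~\eqref{eq:norm}. Lemma~\ref{lem:sparse} gives
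\[
\ip gx=\ip{g-g'}x+\ip{g'}x\le\sigma k^{-6}+m\sqrt{2\eta}.
\]
The nodes of $U$ with $|g_w|\le\eta$ contribute at most $\eta|U|$ to~\eqref{eq:useful}. The remaining nodes of $U$ below $v$ therefore contribute at least $\sigma k^{-6}$, and they all enter $L_i$ during this epoch. If there are at most $k^{22}$ of them, the run has a surprise. The opposite case occurs in at most $|U|/k^{22}\le4mk^{-5}=o(N/E)$ epochs per run.
\end{proof}

\subsection{Counting Surprises}
We now show that each surprise requires a separate coincidence in the Gaussian vectors. The dictionary depends on these vectors, but it has a description too short to arrange many coincidences. Description length plays a similar role in adaptive data analysis \citep{Dwo}.

\begin{lemma}\label{lem:surprise}
Let $n_0=\lceil RN/(8E)\rceil=\lceil hN/8\rceil$. With probability at least $1-1/k$, we have $n_1<2n_0$.
\end{lemma}
\begin{proof}
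Let $X$ collect all the vectors $X_{i,\alpha}$, and let $b_{i,\alpha,w}$ be $b_w$ placed in block $(i,\alpha)$. Using Lemma~\ref{lem:anchor}, fix a decomposition $v=\alpha w$ for each $v\in U$, and set $\theta_{i,v}=\ip{b_{i,\alpha,w}}X$.

Call an execution {\em regular} if all $\|X_{i,\alpha}\|_2\le d$, all $|\theta_{i,v}|\le k$, and no gradient entry lies within $m^{-40}$ of a discontinuity of its rounding map. The first two conditions fail with probability at most $Rk^9/d+2R|U|\mathrm e^{-k^2/2}$. For the third, only entries with $|g_v|\ge\chi/2$ matter. There are at most $4/\chi$ of them per query, and each fails with probability at most $2m^{-40}/\chi$. An execution is thus regular with probability at least $1-1/(2k)$.

\smallskip
{\em Step 1: descriptions.} Consider an execution with $n_1\ge2n_0$. The leaf of each added branch belongs to at least $h$ lists when it is added. Since $2N2^{-h}<1$, a random split shows that the runs can be divided into two groups, each of which lists all these leaves at those times. One group accounts for at least $n_0$ of the $n_1$ pairs. Let $I$ be the other group.

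The {\em code} of the execution gives, for each added branch, its round, a run in $I$, and the position of its leaf in the current list of that run. There are at most $D^{3N}\le2^{24n_0}$ codes. By induction on the rounds, the code, the rounding offsets and the vectors $(\xi_i)_{i\in I}$ determine all the dictionaries.

The {\em pattern} consists of $n_0$ surprises of runs outside $I$, in distinct pairs (run, epoch). For each one it records the run $i$, the epoch, the node $v$ and the sign of $g_v$. The pairs $(i,v)$ are distinct, and form a set $S$. To count patterns, label each node of $U$ by one of the $k^8$ paths covering it. Lists are subtrees, so the surprises of one run with one label occur at increasing depths. A pattern is therefore determined by $S$, by its set of pairs (run, epoch), and by a sign and a label for each such pair. The number of patterns is at most
\[
\binom{R|U|}{n_0}\,2^{RN/E}(2k^8)^{n_0}\le\big(O(k^{29.5})\big)^{n_0},
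\]
because $R|U|/n_0\le8|U|E/N\le32k^{21.5}$. In total, there are at most $k^{30n_0}$ descriptions ($I$, code, pattern).

\smallskip
{\em Step 2: the remaining randomness.} Fix a description. Condition on the offsets, and on the projection of $X$ orthogonal to the $n_0$ vectors that define $\theta=(\theta_s)_{s\in S}$. This fixes $(\xi_i)_{i\in I}$. As $n_0\le m/k^3$, the Gram matrix of these vectors has eigenvalues at least $1-n_0\zeta\ge1/2$. The conditional density of $\theta$ is thus at most one. Let $\Theta\subset\reals^S$ be the set of values of $\theta$ whose execution is regular and fits the description. All these executions have the same dictionaries. We bound the volume of $\Theta$.

Take $\theta,\theta'\in\Theta$. Then $X'-X$ is a combination of the $n_0$ vectors above, with coefficients of $\ell_1$ norm at most $4kn_0$. Its inner product with any other $b_{i,\alpha,w}$ is at most $4kn_0\zeta$ in absolute value. Passing to the net changes inner products by at most $\zeta$, clipping is $1$-Lipschitz, and $|\theta_s|,|\theta'_s|\le k$. Hence
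\begin{equation}\label{eq:shift}
\xi_i'-\xi_i=a\sum_{v:(i,v)\in S}(\theta'_{i,v}-\theta_{i,v})e_v+x_i,
\qquad\|x_i\|_\infty\le ak^9m\zeta\le\eta .
\end{equation}
Moreover $x_i=By$ with $\tn y\le2ak^{10}+2akn_0\le m$, so $\|x_i\|\le\eta$ by~\eqref{eq:norm}.

\smallskip
{\em Step 3: one coincidence per surprise.} Order $S$ by epochs. Let $s=(i,v)\in S$ have epoch $j$, and suppose that $\theta,\theta'\in\Theta$ agree on all coordinates before $s$. Write $\tau=\xi_i'-\xi_i$. In both executions, the nodes with a nonzero coefficient in the sum in~\eqref{eq:shift} stay outside $L_i$ until epoch $j$ starts. Those other than $v$ stay outside until it ends. Since $2akn_0+2\le m$, every gradient $g$ of run $i$, in either execution, satisfies
\begin{equation}\label{eq:flat}
\begin{aligned}
|\ip g\tau|&\le m\eta&&\mbox{before epoch }j,\\
|\ip g\tau-ag_v(\theta_s'-\theta_s)|&\le m\eta&&\mbox{during epoch }j .
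\end{aligned}
\end{equation}

We claim that, before epoch $j$, run $i$ has the same rounded gradients in both executions. If this holds up to some query, the two points of that query differ by exactly $\tau$. By (F1) and~\eqref{eq:flat}, their gradients satisfy
\[
\|g'-g\|_\infty^2\le\|g'-g\|_*^2\le\ip{g'-g}\tau\le2m\eta<m^{-80}.
\]
By regularity they are rounded alike, and the claim follows by induction.

Let $y$ be the last query of run $i$ before epoch $j$ in the first execution. The corresponding query in the second is $y+\tau$. Call its gradient $g'$. Let $z$ be the query that causes the surprise in the first execution, and $g$ its gradient. Two uses of convexity give
\[
\phi_0(y)\ge\phi_0(y+\tau)-\ip{g'}\tau\ge\phi_0(z)+\ip g{y-z}+\ip{g-g'}\tau .
\]
By smoothness and~\eqref{eq:rho}, we get $\ip{g-g'}\tau\le k^4\sigma^2/2$. Then~\eqref{eq:flat} yields $ag_v(\theta_s'-\theta_s)\le k^4\sigma^2$. Here $|g_v|\ge\sigma k^{-28}$, and the sign of $g_v$ is fixed by the pattern. Exchanging the two executions, we conclude that
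\[
|\theta_s'-\theta_s|\le k^{32}\sigma/a\le k^{-34}.
\]

Each coordinate of a point of $\Theta$ is thus confined, given the previous ones, to an interval of length $k^{-34}$. By Fubini's theorem, $\Theta$ has volume at most $k^{-34n_0}$. A union bound over descriptions shows that regular executions with $n_1\ge2n_0$ have probability at most $k^{-4n_0}\le1/(2k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By Lemmas~\ref{lem:count} and~\ref{lem:surprise}, with probability at least $1-1/k$, at most $(1/4+o(1))RN$ pairs (run, round) are blocked. Some run $i$ is then unblocked in at least $N/2$ rounds. Its initial gap is at most $D^2$, so by Lemma~\ref{lem:round} its final point $x$ satisfies
\[
G_i(x)-G_i(u^*)\le\mathrm e^{-\sigma N/2}D^2+O(N\sigma h\delta)=O(h^3\delta).
\]
It remains to remove the translation. Let $\mathcal B(z)=\phi(z)-\phi(u^*)-\ip{\nabla\phi(u^*)}{z-u^*}$. By (F1), $\|\nabla\mathcal B\|_*^2\le2\mathcal B$, so smoothness gives $\mathcal B(x)\le2\mathcal B(x+\xi_i)+\|\xi_i\|^2$. The optimality of $u^*$ implies $C:=G(x)-G(u^*)-\mathcal B(x)\ge0$, and
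\[
G_i(x)-G_i(u^*)=\mathcal B(x+\xi_i)-\mathcal B(u^*+\xi_i)+C .
\]
Since $\|\xi_i\|^2\le k^{160}/m^2\le\delta$, we obtain
\[
G(x)-G(u^*)\le2[G_i(x)-G_i(u^*)]+2\|\xi_i\|^2=O(h^3\delta).
\]
The same bound holds for $u'$. By strong convexity, $\|u'-u^*\|_2^2=O(m^2h^3\delta)=O(mh^3/\sqrt k)$, which is at most $mk^{-2/5}$.
\end{proof}

\section{Complexity Bounds}\label{s:bounds}
\subsection{Upper Bound}
We use these warm starts in an inexact accelerated proximal scheme, in the spirit of \citet{MS}. A point $\hat u\in K$ is {\em acceptable} for problem~\eqref{eq:local} if
\begin{equation}\label{eq:accept}
\ip{\nabla\phi(\hat u)}{\hat u-u}+\frac{\|\hat u-\bar u\|_2^2-\|u-\bar u\|_2^2}{2m^2}\le\frac1m\qquad\mbox{for all }u\in K .
\end{equation}
This can be checked with one call. It implies $G(\hat u)-G(u^*)\le1/m$, hence $\|\hat u-u^*\|_2^2\le2m$.

\begin{lemma}\label{lem:accept}
There is a randomized procedure that always finds an acceptable point with $O(mh)$ calls. When $\|u^*-\bar u\|_2^2\le km$, its expected number of calls is $O(mhk^{-1/10})$.
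\end{lemma}
\begin{proof}
Compute $u'$ by Algorithm~\ref{alg:local}. For $\mu\ge0$, let $\hat u$ minimize $G+\frac\mu2\|\cdot-u'\|_2^2$ on $K$. Then $\|\hat u-u'\|_2\le\|u^*-u'\|_2$, and the left side of~\eqref{eq:accept} equals
\[
\ip{\nabla G(\hat u)}{\hat u-u}-\frac{\|\hat u-u\|_2^2}{2m^2}
\le\mu\ip{u'-\hat u}{\hat u-u}-\frac{\|\hat u-u\|_2^2}{2m^2}
\le\frac{m^2\mu^2}2\|u^*-u'\|_2^2 .
\]
Moving $\hat u$ within $K$ by at most $D^{-3}$ changes that left side by $O(D^{-2})$.

We first take $\mu=k^{1/5}/m^2$ and compute $\hat u$ to this accuracy. By (F3), this costs $O(mhk^{-1/10})$ calls. If $\|u'-u^*\|_2^2\le mk^{-2/5}$, the bound above is at most $1/(2m)$ and the result is acceptable. If the result is not acceptable, we start again with $\mu=0$, which always succeeds and costs $O(mh)$ calls. Proposition~\ref{prop:local} gives the expected cost.
\end{proof}

\begin{algorithm}[ht]
\caption{Accelerated method with randomized proximal steps.}\label{alg:outer}
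\begin{algorithmic}[1]
\REQUIRE $F=f\circ J$ with $f\in\mathcal F(Q)$.
\STATE Let $x_0=u_0$ be the indicator of the root, and $y_0=0$.
\FOR{$t=1,\ldots,D/m$}
\STATE Set $\phi(u)=\gamma_t^2F\big((1-1/\gamma_t)x_{t-1}+(u+By_{t-1})/\gamma_t\big)$ and $\bar u=u_{t-1}$.
\STATE Find an acceptable point $\hat u_t$ by Lemma~\ref{lem:accept}, with fresh randomness. Set $g=\nabla\phi(\hat u_t)$.
\STATE $u_t=\argmin_{u\in K}\ \ip gu+\|u-u_{t-1}\|_2^2/(2m^2)$.
\STATE $y_t=\argmin_{y\in Y}\ \ip g{By}+V^\Omega_{y_{t-1}}(y)$.
\STATE $x_t=(1-1/\gamma_t)x_{t-1}+(\hat u_t+By_t)/\gamma_t$.
\ENDFOR
\ENSURE $Jx_{D/m}\in Q$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg:outer} always returns an $(8/D)$-solution of~\eqref{eq:pb}, and makes $O(Dhk^{-1/10})$ calls in expectation.
\end{proposition}
\begin{proof}
Each $\phi$ is $1$-smooth. On $K+W$ we have $\|\nabla F\|_2\le\|\nabla F\|_*\le2$, so $\|\nabla\phi\|_2\le2\gamma_t\le D$ on $K$, and Section~\ref{s:local} applies. Let $x^\circ=u^\circ+By^\circ$ minimize $F$ on $K+W$, with $u^\circ\in K$ and $y^\circ\in Y$. Set
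\[
\mathcal E_t=F(x_t)-F(x^\circ),\qquad\Phi_t=\frac{\|u^\circ-u_t\|_2^2}{2m^2}+V^\Omega_{y_t}(y^\circ).
\]
Smoothness and~\eqref{eq:Omega} give
\[
\gamma_t^2F(x_t)\le\phi(\hat u_t)+\ip g{B(y_t-y_{t-1})}+V^\Omega_{y_{t-1}}(y_t).
\]
Convexity gives
\[
\phi(\hat u_t)+\ip g{x^\circ-\hat u_t-By_{t-1}}\le\gamma_{t-1}^2F(x_{t-1})+\gamma_tF(x^\circ).
\]
The optimality conditions for $u_t$ and $y_t$, together with~\eqref{eq:accept} at $u=u_t$, give
\[
\ip g{\hat u_t+By_t-x^\circ}+V^\Omega_{y_{t-1}}(y_t)+\frac{\|\hat u_t-u_{t-1}\|_2^2}{2m^2}\le\Phi_{t-1}-\Phi_t+\frac1m .
\]
We add these three inequalities and sum over $t$. Since $\Phi_0\le D/m^2$, we get
\[
\gamma_{D/m}^2\,\mathcal E_{D/m}+\sum_t\frac{\|\hat u_t-u_{t-1}\|_2^2}{2m^2}\le\frac{2D}{m^2}.
\]
Hence $\mathcal E_{D/m}\le8/D$. Moreover, the exact solutions $u_t^*$ of the proximal problems satisfy
\[
\sum_t\|u_t^*-u_{t-1}\|_2^2\le2\sum_t\big(\|\hat u_t-u_{t-1}\|_2^2+2m\big)\le12D .
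\]
So at most $12D/(km)$ steps have $\|u_t^*-u_{t-1}\|_2^2>km$, and they cost $O(Dh/k)$ calls in total. Each other step costs $O(mhk^{-1/10})$ calls in conditional expectation, by Lemma~\ref{lem:accept}.
\end{proof}

\subsection{Lower Bound}
We follow the scheme of \citet{NY} and \citet{GN}, and smooth a maximum of affine functions chosen by a resisting oracle. The task is to keep each new function nearly orthogonal to all previous queries without using up many levels of the tree.

The coordinates of $Q$ form a binary tree of depth $D-1$. In this subsection, $\pi_w$ and $e_w$ refer to that tree. By~\eqref{eq:Q}, we have $\pi_w\in Q$ and $\|x\|_\infty\le3\|x\|_Q$.

\begin{proposition}\label{prop:lower}
We have $\Det(Q,16/D)\ge D\,2^{-O(\sqrt{\log D})}$, even for functions with a global minimizer in~$Q$.
\end{proposition}
\begin{proof}
Let $j=\lfloor\sqrt h/2\rfloor$, $b=\lfloor D^{1/(j+2)}\rfloor$, $T=b^j-1$ and $\nu=1/(40T)$. Then $b=2^{(2-o(1))\sqrt h}$ and $D2^{-O(\sqrt h)}\le T\le D/b^2$. Consider a deterministic method with queries $x_1,\ldots,x_T$, the last one being its output. Write $\bar x_s=x_s/\max\{1,\|x_s\|_\infty\}$.

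A {\em system} at a node $v$ is a family of vectors $(g_u)_{u\succeq v}$ such that $\ip{g_u}{\pi_w}=\mathbf 1_{u\preceq w}$ for all $u,w\succeq v$. It restricts to a system at any node below $v$. Suppose that $\|g_u\|_1\le2^j$ and that $q$ queries are given. Color each $u$ by the $q$ values $\ip{g_u}{\bar x_s}$, rounded down to multiples of $2^{-j}\nu$. There are at most $2^{qh}$ colors. Among the $2^{qh+1}$ nodes at distance $qh+1$ below $v$, there is thus a node $v'$ such that every color found below $v'$ is also found below another of these nodes. For $u\succeq v'$, pick such a twin $u'$ with the same color. Then $(g_u-g_{u'})$ is a system at $v'$, and its values on the $q$ points $\bar x_s$ are at most $2^{-j}\nu$ in absolute value. We call this a refinement.

The oracle maintains a current node, initially the root, and systems $g^0,\ldots,g^j$ at that node, initially all equal to $(e_u)$. After query $t$, they satisfy
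\[
\|g_u^i\|_1\le2^{j-i},\qquad|\ip{g_u^i}{\bar x_s}|\le2^{-i}\nu\quad\mbox{for }s\le b^i\lfloor t/b^i\rfloor .
\]
To restore these conditions at query $t$, let $i<j$ be the largest integer such that $b^i$ divides $t$. Refine $g^{i+1}$ against the fewer than $b^{i+1}$ queries it does not cover, and use the result as $g^0,\ldots,g^i$. Then move to a child $u$ of the new current node and set $c_t=g_u^0$. Each value of $i$ occurs at most $T/b^i$ times, so the total depth used is $O(jhbT)<D-1$. If $\pi$ is the indicator of the path to the final node, then
\[
\|c_t\|_1\le2^j,\qquad\ip{c_t}\pi=1,\qquad|\ip{c_t}{\bar x_s}|\le\nu\quad\mbox{for }s\le t .
\]

Let $c'_t$ be a signed basis vector with $\ip{c'_t}{x_t}=\|x_t\|_\infty$. At query $t$, the oracle creates the two affine pieces
\[
-\ip{c_t}x-\frac t{4T}\qquad\mbox{and}\qquad\ip{c_t'}x-2-\frac t{4T}.
\]
The constant piece $-3/4$ is present from the start. Let $\ell(x)\in\reals^{2T+1}$ collect all the pieces. With $\mu=1/(16T)$ and $p=1+1/\ln(2T+1)$, define
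\[
f_0(x)=\max\Big\{\ip\lambda{\ell(x)}-\frac\mu2\|\lambda\|_p^2:\ \lambda\ge0,\ \|\lambda\|_1=1\Big\}.
\]
The partial derivatives of $\frac12\|\lambda\|_p^2$ lie in $[0,1]$ on the simplex. A piece that is more than $\mu$ below the largest one therefore has zero weight in the maximizer, and deleting it changes neither $f_0(x)$ nor $\nabla f_0(x)$.

Set $\rho_s=\max\{0,\|x_s\|_\infty-2\}$. At $x_s$, one of the pieces created at time $s$ is at least $\rho_s-2\nu-s/(4T)$. All later pieces are at most $\rho_s+3\nu-(s+1)/(4T)$. The gap is $1/(8T)>\mu$, so the oracle can answer query $s$ exactly from the pieces created so far. We also get $f_0(x_T)\ge-2\nu-1/4-\mu/2$. At $\pi$, all pieces but the constant one are at most $-1$. Hence $\nabla f_0(\pi)=0$ and $f_0(\pi)=-3/4-\mu/2$, so $f_0(x_T)-f_0(\pi)\ge1/4$.

The pieces are $3\cdot2^j$-Lipschitz for $\|\cdot\|_Q$. By (F2) and conjugacy, $f=f_0/L_0$ is $1$-smooth for $\|\cdot\|_Q$, where
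\[
L_0=9\cdot4^j\mathrm e^2\ln(2T+1)/\mu=o(D).
\]
This constant is known in advance, so the oracle can answer for $f$. As $\pi\in Q$ is a global minimizer, we have $f\in\mathcal F(Q)$. The error of the method is at least $1/(4L_0)>16/D$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every small enough $\varepsilon>0$, some centrally symmetric convex body $Q$ satisfies
\[
\frac{2^{-C\sqrt{\log(1/\varepsilon)}}}{\varepsilon}\le\Det(Q,\varepsilon)\le\frac C\varepsilon
\qquad\mbox{and}\qquad
\Rand(Q,\varepsilon)\le\varepsilon^{-1+10^{-7}} .
\]
\end{theorem}
\begin{proof}
Take the least $k$ with $D\ge8/\varepsilon$. For small $\varepsilon$ we have $D\le16/\varepsilon$. Proposition~\ref{prop:lower} gives the lower bound, and the Frank--Wolfe method needs $O(1/\varepsilon)$ calls on any body \citep{Jag}. Since $k^{-1/10}=D^{-5\cdot10^{-7}}$, the randomized bound follows from Proposition~\ref{prop:upper}.
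\end{proof}

\section{Conclusion}
The methods of \citet{AGJ} are deterministic for every choice of prox function, whether strongly or uniformly convex. By Theorem~\ref{th:main}, all of them are polynomially suboptimal on the body~\eqref{eq:Q}, and so is every other deterministic method. The agreement between deterministic and randomized complexity on $\ell_p$ balls does not extend to general norms, even when the objective is smooth and the norm is the gauge of the feasible set.

Several questions remain. We have not determined the largest possible gap between the two complexities, and our exponent is presumably far from it. Our body depends on $\varepsilon$, and we do not show a gap between convergence exponents in a single infinite dimensional space. Finally, the bound on $\nabla f(0)$ keeps the initial dictionary small, and our upper bound does not cover objectives with an arbitrarily large linear term.

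\begin{thebibliography}{99}\small
\bibitem[Ball et al.(1994)]{BCL} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. {\em Inventiones Mathematicae}, 1994.
\bibitem[Bullins et al.(2026)]{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
\bibitem[d'Aspremont et al.(2018)]{AGJ} A. d'Aspremont, C. Guzm\'an and M. Jaggi. Optimal affine invariant smooth minimization algorithms. {\em SIAM Journal on Optimization}, 2018. arXiv:1301.0465.
\bibitem[Diakonikolas and Guzm\'an(2020)]{DG} J. Diakonikolas and C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. {\em Journal of Machine Learning Research}, 2020.
\bibitem[Doikov and Nesterov(2023)]{DN} N. Doikov and Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. {\em Mathematical Programming}, 2023.
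\bibitem[Duchi et al.(2012)]{DBW} J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. {\em SIAM Journal on Optimization}, 2012.
\bibitem[Dwork et al.(2015)]{Dwo} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. {\em NIPS}, 2015.
\bibitem[Grimmer et al.(2026)]{GSW} B. Grimmer, K. Shu and A. L. Wang. On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
\bibitem[Guzm\'an and Nemirovski(2015)]{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. {\em Journal of Complexity}, 2015.
\bibitem[Impagliazzo et al.(2022)]{ILPS} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. {\em STOC}, 2022.
\bibitem[Jaggi(2013)]{Jag} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. {\em ICML}, 2013.
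\bibitem[Kornowski(2026)]{Kor} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.
\bibitem[Loginov et al.(2026)]{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem[Monteiro and Svaiter(2013)]{MS} R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. {\em SIAM Journal on Optimization}, 2013.
\bibitem[Nemirovski and Yudin(1983)]{NY} A. Nemirovski and D. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(1983)]{Nest83} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. {\em Soviet Mathematics Doklady}, 1983.
\bibitem[Nesterov(2004)]{Nest04} Y. Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.
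\bibitem[Sleator and Tarjan(1983)]{ST} D. Sleator and R. Tarjan. A data structure for dynamic trees. {\em Journal of Computer and System Sciences}, 1983.
\bibitem[Srebro et al.(2011)]{SST} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. {\em NIPS}, 2011.
\bibitem[Tseng(2008)]{Tse} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[Woodworth and Srebro(2016)]{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. {\em NIPS}, 2016.
\end{thebibliography}
\end{document}
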